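# State error estimates and lower bounds for discretized bang-bang controls: polynomials attain the best order in dimension one

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the state error estimates of Casas and Mateos for control problems without Tikhonov term can be improved by changing the control space. In dimension $n\le3$, no sequence of spaces of dimension $O(N^n)$ approximates the optimal states by states of admissible controls with error $o(N^{-2})$ for all Poisson tracking problems with a regular switching set. For $n=1$, polynomials of degree $N$, with the bounds imposed at every point, attain the order $N^{-2}$. This holds for semilinear problems, with or without sparsity term, under a second order sufficient condition and the structural assumption with exponent $\gamma>1/2$. In the same setting, examples show that continuous piecewise linear controls, and discontinuous ones of any fixed degree, are limited to order one. For $n=2,3$, bounded trigonometric polynomials give every order below $3/2$ for the Poisson tracking problem without sparsity term, if the state equation is solved exactly and the switching surface is smooth, closed and nondegenerate.

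**Keywords** optimal control · bang-bang controls · sparse controls · polynomial approximation · error estimates · lower bounds

**Mathematics Subject Classification (2020)** 49M25 · 49K20 · 41A29 · 65N15

## 1 Introduction

This paper takes up a question left by Casas and Mateos [1], who discretize sparse semilinear elliptic control problems without Tikhonov term. For piecewise constant controls they prove a state error $O(h^{\gamma(\gamma+1)/2})$, where $\gamma\le1$ is the exponent in a structural assumption on the adjoint state. They remark that continuous piecewise linear controls do not improve this estimate [1, Remark 6]. For $\gamma=1$ the order is thus one, while the variational discretization, which leaves the control undiscretized, has order two up to logarithms. Is this loss the price of restricting a discontinuous control to a finite dimensional space?

The estimates for discretized controls that we know of stop at order one. See [2] for bilinear problems. Jork [7] weakens the hypotheses of [1] and improves its exponents for $\gamma<1$; his best order for piecewise constant controls is again one. The a priori analysis in [3] and the adaptive method in [5] use the variational discretization. The same gap between orders one and two appears in [6] for one-dimensional control by BV functions.

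We show that the loss can be avoided. For $n=1$ and $\gamma>1/2$, under the second order condition of [1], polynomials of degree $N$ give a state error $O(N^{-2}+h^2)$ in the maximum norm, where $h$ is the mesh size for the state equation (Theorem 2). No choice of control spaces gives a better order in general (Theorem 4), and the two control spaces of [1] cannot exceed order one (Theorem 5). For $n=2,3$ our answer is partial: for the Poisson tracking problem with a smooth, closed, nondegenerate switching surface we reach every order below $3/2$ (Theorem 3).

The usual growth argument cannot give Theorem 2, because the error in the optimal value is of order $N^{-2}$ and one takes its square root. A discrete control replaces each jump by a layer of width $1/N$, and the state error depends on where the layer sits. A mesh has preferred positions for the layer. We prove that an optimal polynomial centers it to within $O(N^{-2})$.

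The proof tests the optimality condition with $(1-x^2)u'(x)/(x-\xi)$, where $\xi$ is a critical point of $u$. Dividing out a zero is a classical device from Gaussian quadrature. The new step is to choose $\xi$ so that the resulting singular integral has a favorable sign. The extremal problem in Section 5 is a relative of those of Beurling and Selberg [11], and the averaging argument in Theorem 4 is standard in the theory of widths [9].

Section 2 contains the assumptions and the results quoted from [1]. Section 3 studies an extremal problem for bounded polynomials, which is applied to the control problem in Section 4. Section 5 treats dimensions two and three. The lower bounds are proved in Section 6.

## 2 Assumptions and auxiliary results

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded convex domain with $C^{1,1}$ boundary $\Gamma$. We consider

$$\min_{u\in U_{\rm ad}}J(u)=F(u)+\mu j(u),\qquad F(u)=\int_\Omega L(x,y_u)\,dx,\qquad j(u)=\|u\|_{L^1(\Omega)},\tag{P}$$

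where $U_{\rm ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$ and

$$Ay_u+f(x,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma.$$

Here $\alpha<\beta$ and $\mu\ge0$, with $\alpha<0<\beta$ if $\mu>0$.

We keep assumptions (A1)–(A3) of [1]. Thus $A$ is a uniformly elliptic operator in divergence form with Lipschitz coefficients. The Carathéodory functions $f$ and $L$ are $C^2$ in $y$, with $f_y\ge0$, $f(\cdot,0)\in L^\infty(\Omega)$ and $L(\cdot,0)\in L^1(\Omega)$. For bounded $y$, and uniformly in $x$, their first and second derivatives in $y$ are bounded and uniformly continuous in $y$.

We have $F'(u)v=\int_\Omega\varphi_uv$, where the adjoint state $\varphi_u\in H^1_0(\Omega)$ solves $A^*\varphi_u+f_y(x,y_u)\varphi_u=L_y(x,y_u)$. Let $\bar u$ be a local solution, with state $\bar y$ and adjoint state $\bar\varphi$, and put

$$\Pi(u)=F'(\bar u)(u-\bar u)+\mu j(u)-\mu j(\bar u).$$

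The second order condition and the structural assumption of [1] are

$$\exists\,\delta,\tau>0:\quad F''(\bar u)v^2\ge\delta\|z_v\|_{L^2}^2\quad\forall v\in C^\tau_{\bar u},\tag{2.1}$$

$$\exists\,K>0:\quad \operatorname{meas}\{x\in\Omega:\big||\bar\varphi(x)|-\mu\big|\le\varepsilon\}\le K\varepsilon^\gamma\quad\forall\varepsilon>0.\tag{2.2}$$

Here $z_v$ is the linearized state and $C^\tau_{\bar u}$ is the extended critical cone of [1, Section 3]. We use (2.1) only through the next lemma.

**Lemma 1** ([1, Theorem 5, Lemmas 2 and 6]) *If (2.1) holds, there are $\varepsilon,\kappa>0$ such that*

$$J(u)\ge J(\bar u)+\frac\kappa2\|y_u-\bar y\|_{L^2}^2,\qquad \frac12\Pi(u)+F''(\bar u+\theta(u-\bar u))(u-\bar u)^2\ge0\tag{2.3}$$

*for all $\theta\in[0,1]$ and all $u\in U_{\rm ad}$ with $\|y_u-\bar y\|_{L^\infty}<\varepsilon$. If (2.2) holds with $\gamma=1$, there is $\nu>0$ such that*

$$\Pi(u)\ge\nu\|u-\bar u\|_{L^1}^2\quad\forall u\in U_{\rm ad}.\tag{2.4}$$

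We denote by (Q) the Poisson tracking problem: $A=-\Delta$, $f=0$, $\mu=0$, $\beta=-\alpha=1$ and $L=\frac12(y-y_d)^2$ with $y_d\in L^\infty(\Omega)$. It has a unique solution, which satisfies (2.1), and for $u\in U_{\rm ad}$

$$J(u)-J(\bar u)=\Pi(u)+\frac12\|y_u-\bar y\|_{L^2}^2,\qquad \Pi(u)=\int_\Omega|\bar\varphi|\,|u-\bar u|.\tag{2.5}$$

Examples of (Q) will be specified by their adjoint state. If $\bar\varphi\in H_0^1(\Omega)$ is nonzero a.e. and has bounded Laplacian, then $\bar u=-\operatorname{sign}\bar\varphi$ is the solution for $y_d=y_{\bar u}+\Delta\bar\varphi$.

For $n=1$ we take $\Omega=(-1,1)$. As in [1], $y_h(u)$ and $\varphi_h(u)$ are the continuous piecewise linear Galerkin approximations on a mesh of size $h$, and $J_h$ is the cost with $y_h(u)$ in place of $y_u$. The nodal interpolation operator is $I_h$. We allow $h=0$, meaning that the equations are solved exactly and $I_0$ is the identity. Set

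$$\|w\|_*=\sup\Big\{\int_\Omega\zeta w:\ \zeta(\pm1)=0,\ \|\zeta'\|_{L^\infty}\le1\Big\}\le\|w\|_{L^1}.$$

**Lemma 2** *Let $n=1$. For $u,v\in U_{\rm ad}$, the functions $y_u$ and $\varphi_u$ are uniformly bounded in $W^{2,\infty}(\Omega)$, and*

$$\|y_u-y_v\|_{L^\infty}+\|\varphi_u-\varphi_v\|_{W^{1,\infty}}\le C\|u-v\|_*,\tag{2.6}$$

$$\|y_h(u)-y_u\|_{L^\infty}+\|\varphi_h(u)-\varphi_u\|_{L^\infty}\le Ch^2,\qquad\|\varphi_h(u)'-\varphi_u'\|_{L^\infty}\le Ch.\tag{2.7}$$

*Proof* The $W^{2,\infty}$ bounds follow from the equations. The difference $y_u-y_v$ solves $Az+a_0z=u-v$ with $0\le a_0\le C$. The Green function of this equation is uniformly Lipschitz and vanishes at $\pm1$. The difference $\varphi_u-\varphi_v$ solves an equation of the same type with right hand side bounded by $C|y_u-y_v|$. This gives (2.6).

The function $(y_u-I_hy_u)'$ is $O(h)$ and has mean zero on each element. Since the coefficient $a_{11}$ of $A$ is Lipschitz,
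$$\Big|\int_\Omega a_{11}(y_u-I_hy_u)'z_h'\Big|\le Ch^2\|z_h'\|_{L^2}$$
for every finite element function $z_h$. Testing with $z_h=y_h(u)-I_hy_u$ and using the monotonicity of $f$ gives $\|y_h(u)-I_hy_u\|_{H^1}\le Ch^2$. The same argument applies to the adjoint equation, whose data are perturbed by $O(h^2)$. Interpolation estimates now give the first bound in (2.7). The second follows from an inverse estimate, the meshes being quasi-uniform as in [1]. ∎

Let $\mathcal P_N$ be the space of polynomials of degree at most $N$. We use three classical tools; see [4]. For $q\in\mathcal P_N$ with $|q|\le1$ on $[-1,1]$, Bernstein's inequality gives $|q'(x)|\le N(1-x^2)^{-1/2}$, and Markov's inequality gives $|q'|\le N^2$. The Jackson kernel $K_N$ is an even trigonometric polynomial of degree at most $N$ with

$$\int_{-\pi}^\pi K_N=1,\qquad0\le K_N(t)\le C\min\{N,N^{-3}t^{-4}\}\quad\text{for }|t|\le\pi.\tag{2.8}$$

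For $u\in U_{\rm ad}$, the Jackson mean $(T_Nu)(\cos\theta)=\int_{-\pi}^\pi K_N(t)\,u(\cos(\theta+t))\,dt$ belongs to $\mathcal P_N\cap U_{\rm ad}$ and converges to $u$ in $L^1(\Omega)$.

## 3 An extremal problem for bounded polynomials

In this section $\Omega=(-1,1)$. Given a Lipschitz function $\varphi$, set $\ell(x,v)=\varphi(x)v+\mu|v|$. The minimizer of $\ell(x,\cdot)$ on $[\alpha,\beta]$ is

$$u^*(x)=\begin{cases}\alpha&\text{if }\varphi(x)>\mu,\\0&\text{if }|\varphi(x)|<\mu,\\\beta&\text{if }\varphi(x)<-\mu.\end{cases}\tag{3.1}$$

Let $-1<x_1<\dots<x_k<1$, with $k\ge1$, and let $d(x)$ be the distance from $x$ to $Z=\{-1,x_1,\dots,x_k,1\}$. We assume the following for some $c_0>0$.

**(H)** The points of $Z$ are at least $c_0$ apart, $\|\varphi\|_{W^{1,\infty}}\le1/c_0$, $\big||\varphi|-\mu\big|\ge c_0d$ in $\Omega$, and $u^*$ jumps at every $x_i$.

All constants in this section, and the meaning of "$N$ large", depend only on $c_0,\alpha,\beta,\mu$. Let $u$ be any solution of

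$$\min\Big\{\int_\Omega\ell(x,u(x))\,dx:\ u\in\mathcal P_N\cap U_{\rm ad}\Big\},\tag{3.2}$$

and define

$$V=u-u^*,\qquad D(x)=\ell(x,u(x))-\ell(x,u^*(x)),\qquad g=\varphi+\mu\operatorname{sign}u.$$

The function $D$ is Lipschitz. Checking the three cases in (3.1) gives

$$D\ge c_0d\,|V|,\qquad gV\ge c_0d\,|V|,\qquad D'=gu'+\varphi'V\quad\text{a.e.}\tag{3.3}$$

**Lemma 3** *We have $\int_\Omega D+\int_\Omega d\,|V|\le CN^{-2}$ and $\|V\|_{L^1}\le CN^{-1}$.*

*Proof* Let $x=\cos\theta$ and $x'=\cos(\theta+t)$, so that $|x-x'|\le|t|$. Since $u^*(x')$ minimizes $\ell(x',\cdot)$,

$$\ell(x,u^*(x'))-\ell(x,u^*(x))\le(\varphi(x)-\varphi(x'))(u^*(x')-u^*(x)).$$

The right hand side is at most $C|t|$ and vanishes unless $d(x)\le|t|$. Comparing $u$ with $T_Nu^*$, and using Jensen's inequality and (2.8), we get

$$\int_\Omega D\le C\int_{-\pi}^\pi t^2K_N(t)\,dt\le CN^{-2}.$$

The other bounds follow from (3.3) and from $\|V\|_{L^1}\le C\operatorname{meas}\{d\le1/N\}+N\int_\Omega d\,|V|$. ∎

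In particular, $u$ is not constant for $N$ large.

**Lemma 4** *Let $N$ be large. If $w\in\mathcal P_N$ satisfies $w\ge0$ on $\{u=\alpha\}$ and $w\le0$ on $\{u=\beta\}$, these sets being taken in $[-1,1]$, then $\int_\Omega gw\ge0$. Moreover, if $\xi\in\Omega$, $u'(\xi)=0$ and $\alpha<u(\xi)<\beta$, then*

$$\int_\Omega X_\xi\,g\,u'=0,\qquad\text{where }X_\xi(x)=\frac{1-x^2}{x-\xi}.\tag{3.4}$$

*Proof* For $\varepsilon>0$, the polynomial $w_\varepsilon=w+\varepsilon(\frac{\alpha+\beta}2-u)$ satisfies the sign conditions strictly. By compactness, $u+tw_\varepsilon$ is admissible for small $t>0$. As $u$ has finitely many zeros, the derivative of the cost in this direction is $\int gw_\varepsilon$, which is therefore nonnegative. Now let $\varepsilon\to0$.

The function $X_\xi u'$ belongs to $\mathcal P_N$. It vanishes at $\pm1$ and at every critical point of $u$ other than $\xi$, hence wherever $u$ touches a bound. The first assertion applies to $\pm X_\xi u'$. ∎

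Put $r=c_0/(120k)$. We call $I=[a-10r,a+10r]$ a *side interval* if $a=x_i\pm20r$ for some $i$. On a side interval, $d\ge10r$ and $u^*$ is constant. Hence $V$ is a polynomial there, and $c|V|\le D\le C|V|$.

**Lemma 5** *There is $\Lambda>0$ such that, for $N$ large and every side interval $I$, we have $|V|\le CN^{-1/2}$ on $I$, and every closed subinterval of $I$ of length $\eta:=\Lambda N^{-3/4}$ contains a zero of $V$.*

*Proof* Bernstein's inequality gives $|V'|\le CN$ on $I$. Thus, by Lemma 3,
$$\|V\|_{L^\infty(I)}^2\le CN\|V\|_{L^1(I)}\le C/N.$$

Suppose that $V>0$ on a subinterval $I'$ of length $\eta$ and midpoint $\cos\theta_0$. Then $u>\alpha$ and $g\ge c$ on $I'$, by (3.3). Define $q\in\mathcal P_N$ by $q(\cos\theta)=K_N(\theta-\theta_0)+K_N(\theta+\theta_0)$. By (2.8), $q\ge0$, $q\le C\Lambda^{-4}$ outside $I'$, and

$$\int_\Omega q=\int_{-\pi}^\pi K_N(\theta-\theta_0)|\sin\theta|\,d\theta\ge c.$$

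For a suitable $C'$, the polynomial $w=-q+C'\Lambda^{-4}(\frac{\alpha+\beta}2-u)$ satisfies the sign conditions of Lemma 4. However, $\int gw\le-c+C\Lambda^{-4}$, which is negative if $\Lambda$ is large. If $V<0$ on $I'$, replace $-q$ by $q$. ∎

The next lemma is the main step. Put $\rho=r/8$, and fix $\chi_0\in C_c^\infty(-\rho,\rho)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-\rho/2,\rho/2]$.

**Lemma 6** *For $N$ large, every side interval contains a point $\xi$ with $|\xi-a|\le9r$, $u'(\xi)=0$ and $\alpha<u(\xi)<\beta$, such that*

$$R:=\int_\Omega\chi X_\xi\,g\,u'\le CN^{-2},\qquad\text{where }\chi=\chi_0(\cdot-\xi).$$

*Proof* Let $\hat\xi$ be any point with $|\hat\xi-a|\le8r$ and $V(\hat\xi)\ne0$. By Lemma 5, it lies between two consecutive zeros of $V$, which bound an interval $G$ of length at most $\eta$. Let $\xi$ maximize $|V|$ on $G$. Then $u'(\xi)=0$. Since $0<|V(\xi)|\le CN^{-1/2}$, we also have $\alpha<u(\xi)<\beta$.

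It remains to choose $\hat\xi$. Set

$$\Theta=\max_{x\in I}D(x)N^{-|x-a|/r}.$$

*Case 1: $\Theta\le N^{-7}$.* Then $|V|\le CN^{-6}$ on $[a-r,a+r]$. Two applications of Markov's inequality give $|u''|\le CN^{-2}$ there. Take $\hat\xi$ within $\eta$ of $a$. On the support of $\chi$ we have $|u'(x)|\le CN^{-2}|x-\xi|$, so $|R|\le CN^{-2}$.

*Case 2: $\Theta>N^{-7}$.* Let $\hat\xi$ attain the maximum. Since $D\le C$, we have $|\hat\xi-a|\le8r$ for $N$ large. Moreover,

$$D(x)\le D(\hat\xi)N^{|x-\hat\xi|/r}\quad\forall x\in I.\tag{3.5}$$

We show that $R\le0$. Write $s=|x-\xi|$, and freeze the coefficient at $\xi$ by setting

$$p(x)=\ell(\xi,u(x))-\ell(\xi,u^*(\xi)),\qquad m=p(\xi)>0.$$

The convex function $\ell(\xi,\cdot)$ is minimal on $[\alpha,\beta]$ at $u^*(\xi)$, and $V$ has one sign on $G$. Therefore $0\le p\le m$ on $G$, and $p=0$ at the endpoints of $G$.

On $I$, both $p$ and $D$ are comparable to $|V|$, and $|p-D|\le Cs|V|$. Hence $e^{-Cs}D\le p\le e^{Cs}D$. In particular $D(\hat\xi)\le e^{C\eta}m$. With (3.5), this gives for $N$ large

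$$p(x)\le m\,e^{C(s+\eta)}N^{(s+\eta)/r}\le m\,N^{(s+\eta)/(4\rho)}\quad\forall x\in I.$$

Consequently,

$$p+|V|\le CmN^{1/4}\ \text{ if }s\le\rho,\qquad p-m\le Cm(s+\eta)\log N\ \text{ if }s\le\frac2{\log N}.\tag{3.6}$$

The second bound shows that $|V|\le Cm$ for $s\le2/\log N$. Bernstein's inequality on that interval yields

$$|u'|+|p'|\le C_1mN\log N\quad\text{if }s\le1/\log N.\tag{3.7}$$

Put $\lambda=(2C_1N\log N)^{-1}$. By (3.7), $G$ contains $\{s\le\lambda\}$, and $p\le m/2$ on a subinterval of $G$ of length $\lambda$.

Since $gu'=p'+(\varphi-\varphi(\xi))u'$, integration by parts gives $R=R_1+R_2$, where

$$R_1=-\int_\Omega(\chi X_\xi)'(p-m),\qquad R_2=-\int_\Omega\big(\chi X_\xi(\varphi-\varphi(\xi))\big)'(u-u(\xi)).$$

No term arises at $\xi$, because $p-m$ and $u-u(\xi)$ are $O(s^2)$ there.

The derivative in $R_2$ is bounded by $C/s$. By (3.6) and (3.7),

$$|R_2|\le Cm\int_0^\rho\min\{sN\log N,\,N^{1/4}\}\frac{ds}s\le CmN^{1/4}\log N.$$

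To estimate $R_1$, note that

$$-X_\xi'=1+\frac{1-\xi^2}{s^2}$$

lies between $c/s^2$ and $C/s^2$, and that $\chi=1$ for $s\le1/\log N$. We split the integral into three parts.

- The set $\{s>1/\log N\}$ contributes at most $CmN^{1/4}\log^2N$, by (3.6).
- The set $\{s\le1/\log N\}\setminus G$ contributes at most
$$Cm\log N\int_\lambda^1\frac{s+\eta}{s^2}\,ds\le CmN^{1/4}\log^2N.$$
- On $G$ the integrand is nonpositive and $s\le\eta$. The subinterval on which $p\le m/2$ shows that $G$ contributes at most $-cm\lambda/\eta^2\le-c'mN^{1/2}/\log N$.

Altogether,
$$R\le m\Big(CN^{1/4}\log^2N-\frac{c'N^{1/2}}{\log N}\Big),$$
which is negative for $N$ large. ∎

Let $\Omega_i=(x_i-c_0/2,x_i+c_0/2)$ and $b_i=\int_{\Omega_i}\varphi'V$. Lemma 3 only gives $b_i=O(N^{-1})$. Cancellation provides another factor $N^{-1}$.

**Theorem 1** *Under (H), for $N$ large, every solution of (3.2) satisfies $|b_i|\le CN^{-2}$ for $i=1,\dots,k$.*

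*Proof* Let $B=\max_i(1-x_i^2)|b_i|$ be attained at $i=i_0$, and assume $B>0$. Apply Lemma 6 to the side interval with center $a=x_{i_0}-20r\operatorname{sign}b_{i_0}$.

The function $Y=(1-\chi)X_\xi$ is bounded in $C^1(\bar\Omega)$ independently of $N$. It vanishes at $\pm1$ and equals $X_\xi$ at every $x_i$. From (3.4) and (3.3),

$$0=R+\int_\Omega Y(D'-\varphi'V)=R-\int_\Omega Y'D-\int_\Omega Y\varphi'V.$$

We have $|Y-Y(x_i)|\le Cd$ on $\Omega_i$, and $|Y|\le Cd$ outside $\bigcup_i\Omega_i$. Lemmas 3 and 6 therefore give

$$\sum_{i=1}^k\frac{(1-x_i^2)\,b_i}{x_i-\xi}\le R+CN^{-2}\le CN^{-2}.$$

By the choice of $a$, the term with $i=i_0$ is positive and at least $B/(30r)=4kB/c_0$. Each other term has modulus at most $2B/c_0$. Hence $B\le CN^{-2}$. ∎

## 4 Error estimates for polynomial controls

Let $n=1$, and let $h=h_N\ge0$ be any sequence tending to zero. The discrete problem is

$$\min\{J_h(u):u\in\mathcal P_N\cap U_{\rm ad}\}.\tag{P$_N$}$$

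Since the admissible set and $j$ are convex, every local minimizer $\bar u_N$ solves (3.2) with $\varphi=\varphi_h(\bar u_N)$. We write $\bar y_N=y_h(\bar u_N)$, and denote by $u_N^*$ the control (3.1) associated with this $\varphi$.

**Theorem 2** *Let $n=1$, and let $\bar u$ be a local solution of (P) satisfying (2.1), and (2.2) with some $\gamma>1/2$. Then there are local minimizers $\bar u_N$ of (P$_N$) that converge weakly\* to $\bar u$ in $L^\infty(\Omega)$. Every such sequence satisfies, for $N$ large,*

$$\|\bar y_N-\bar y\|_{L^\infty}+\|u_N^*-\bar u\|_{L^1}\le C(N^{-2}+h^2),\qquad\|\bar u_N-\bar u\|_{L^1}\le C(N^{-1}+h^2).$$

*Proof* *Step 1: existence.* We argue as in [1, Theorem 6]. Minimize $J_h$ over the controls $u\in\mathcal P_N\cap U_{\rm ad}$ with $\|y_u-\bar y\|_{L^\infty}\le\varepsilon/2$, where $\varepsilon$ is given by Lemma 1. For $N$ large this compact set contains $T_N\bar u$. By (2.7) and weak lower semicontinuity, every weak\* limit $\tilde u$ of the minimizers satisfies $J(\tilde u)\le J(\bar u)$. Hence $\tilde u=\bar u$ by (2.3), and the additional constraint is eventually inactive.

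*Step 2: verification of (H).* Suppose that $|\bar\varphi(x_0)|=\mu$ and $\bar\varphi'(x_0)=0$ at some $x_0\in\bar\Omega$. Then $\big||\bar\varphi|-\mu\big|\le C|x-x_0|^2$, which contradicts (2.2) for $\gamma>1/2$. So $\bar\varphi'\ne0$ wherever $|\bar\varphi|=\mu$. There are therefore finitely many such points, and (2.2) holds with $\gamma=1$.

Weak\* convergence implies convergence in $\|\cdot\|_*$. By Lemma 2, $\varphi=\varphi_h(\bar u_N)$ tends to $\bar\varphi$ in $W^{1,\infty}(\Omega)$. Also $\varphi(\pm1)=0$. Thus, for $N$ large, the equation $|\varphi|=\mu$ has exactly one solution $x_i$ near each interior solution of $|\bar\varphi|=\mu$, and no other solution in $\Omega$.

If there is no such point, then $u_N^*$ is constant, $\bar u_N=u_N^*$, and Step 3 is trivial. Otherwise (H) holds with $c_0$ independent of $N$, and $|\varphi_{\bar u_N}'(x_i)|\ge c$.

*Step 3: comparison of $\bar u_N$ and $u_N^*$.* Put $V=\bar u_N-u_N^*$ and $\varepsilon_N=N^{-2}+h^2$. By Lemma 2,
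$$|\varphi'(x)-\varphi_{\bar u_N}'(x_i)|\le C(h+|x-x_i|).$$
Theorem 1 and Lemma 3 then give

$$\Big|\int_{\Omega_i}V\Big|\le C\big(|b_i|+hN^{-1}+N^{-2}\big)\le C\varepsilon_N.$$

If $\zeta(\pm1)=0$ and $|\zeta'|\le1$, it follows that

$$\Big|\int_\Omega\zeta V\Big|\le\sum_i\Big|\zeta(x_i)\int_{\Omega_i}V\Big|+C\int_\Omega d\,|V|\le C\varepsilon_N.$$

So $\|V\|_*\le C\varepsilon_N$, and Lemma 2 yields

$$\|\bar y_N-y_{u_N^*}\|_{L^\infty}+\|\varphi-\varphi_{u_N^*}\|_{L^\infty}\le C\varepsilon_N.\tag{4.1}$$

*Step 4: comparison of $u_N^*$ and $\bar u$.* Put $v=u_N^*-\bar u$. The pointwise minimality of $u_N^*$ gives $\int\varphi v+\mu j(u_N^*)-\mu j(\bar u)\le0$. By the mean value theorem and (4.1), for some $\theta\in[0,1]$,

$$\Pi(u_N^*)+F''(\bar u+\theta v)v^2=F'(u_N^*)v+\mu j(u_N^*)-\mu j(\bar u)\le\int_\Omega(\varphi_{u_N^*}-\varphi)v\le C\varepsilon_N\|v\|_{L^1}.$$

Since $y_{u_N^*}\to\bar y$ uniformly, (2.3) and (2.4) bound the left hand side from below by $\frac\nu2\|v\|_{L^1}^2$. Hence $\|v\|_{L^1}\le C\varepsilon_N$. The theorem follows from (2.6), (4.1) and Lemma 3. ∎

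*Remark 1* For $N\approx1/h$, problem (P$_N$) has the same order of unknowns as the schemes of [1], and its state error is $O(h^2)$ instead of $O(h)$. The set $\mathcal P_N\cap U_{\rm ad}$ has an exact semidefinite description [8]. We make no claim about the cost of solving (P$_N$).

## 5 Error estimates in dimensions two and three

Assume that $\bar\Omega\subset(-\pi,\pi)^n$, which only fixes the period. Let $\mathcal T_{N,\rm ad}$ be the set of real trigonometric polynomials with frequencies $k\in\mathbb Z^n$, $|k|\le N$, that satisfy $|u|\le1$ on all of $\mathbb R^n$.

We first study the profile of the layer. Let $\mathcal B_\omega$ be the set of continuous functions $U:\mathbb R\to[-1,1]$ whose distributional Fourier transform is supported in $[-\omega,\omega]$. Define

$$E_R(U)=\int_{-R}^R|t|\,|U(t)-\operatorname{sign}t|\,dt,\qquad c_*=\inf_{U\in\mathcal B_1}E_\infty(U).$$

By scaling, the infimum over $\mathcal B_\omega$ is $c_*\omega^{-2}$.

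**Lemma 7** *The infimum $c_*$ is finite and is attained at an odd function $U_*$. For every $a\in(0,1)$,*

$$E_R(U)\ge c_*-C_aR^{-a}\quad\forall U\in\mathcal B_1,\ \forall R>0.\tag{5.1}$$

*Moreover, $\int_{\mathbb R}|t|^{1+b}|U_*-\operatorname{sign}t|\,dt<\infty$ for every $b\in(0,1)$.*

*Proof* Let $\psi\ge0$ be a Schwartz function with integral one and spectrum in $[-1,1]$. Then $E_\infty(\psi*\operatorname{sign})<\infty$. By Bernstein's inequality for band-limited functions, $\mathcal B_1$ is compact for locally uniform convergence. Fatou's lemma gives a minimizer, and by convexity its odd part is also a minimizer.

It suffices to prove (5.1) for $R\ge1$. Let $\chi_-,\chi_c,\chi_+$ be the convolutions of $R^{-a}\psi(R^{-a}\cdot)$ with the indicators of $(-\infty,-R/2)$, $(-R/2,R/2)$ and $(R/2,\infty)$. They form a partition of unity, so

$$W=\chi_cU+\chi_+-\chi_-\in\mathcal B_{1+R^{-a}}.$$

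Since $a<1$, the integrals of $|t|\chi_c$ over $\{|t|>R\}$ and of $|t|\chi_\pm$ over $\{\pm t<0\}$ decay faster than any power of $R$. Hence

$$c_*(1+R^{-a})^{-2}\le E_\infty(W)\le E_R(U)+C_aR^{-1},$$

which gives (5.1). For $U=U_*$, (5.1) says that $E_\infty(U_*)-E_R(U_*)\le C_aR^{-a}$. Taking $a>b$ proves the last assertion. ∎

**Theorem 3** *Consider (Q) with $n\in\{2,3\}$. Assume that $\Sigma=\{x\in\Omega:\bar\varphi(x)=0\}$ is a compact $C^\infty$ hypersurface on which $\nabla\bar\varphi\ne0$. Let $\bar u_N$ minimize $J$ over $\mathcal T_{N,\rm ad}$. Then, for every $b\in(0,1)$,*

$$\|y_{\bar u_N}-\bar y\|_{L^2}\le C_bN^{-1-b/2}.$$

*Proof* We use normal coordinates $x=\sigma+t\,\mathbf n(\sigma)$, with $\sigma\in\Sigma$ and $|t|<t_0$, oriented so that $\bar u=\operatorname{sign}t$. Let $\mathcal J(\sigma,t)$ be the Jacobian and $S=\int_\Sigma|\nabla\bar\varphi|\,d\sigma$. Since $\bar\varphi\in W^{2,p}(\Omega)$ for all $p<\infty$, it is of class $C^{1,b}$. So there is $M\ge t_0^{-b}$ with

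$$\Big||\bar\varphi|\mathcal J-|\nabla\bar\varphi(\sigma)|\,|t|\Big|\le M|\nabla\bar\varphi(\sigma)|\,|t|^{1+b}.\tag{5.2}$$

*Step 1: a lower bound for $\Pi$.* Let $u\in\mathcal T_{N,\rm ad}$. For each $\sigma$, the function $U_\sigma(t)=u(\sigma+t\,\mathbf n(\sigma)/N)$ belongs to $\mathcal B_1$. The weight $(1-M|t|^b)_+$ is the average over $\lambda\in(0,1)$ of the indicators of $\{|t|\le(\lambda/M)^{1/b}\}$. Therefore (2.5) and (5.2) give

$$\Pi(u)\ge N^{-2}\int_\Sigma|\nabla\bar\varphi|\int_0^1E_{N(\lambda/M)^{1/b}}(U_\sigma)\,d\lambda\,d\sigma.$$

Apply (5.1) with $a\in(b,1)$, together with $E_R\ge0$. Since $\int_0^1\min\{1,(N^b\lambda)^{-a/b}\}\,d\lambda\le CN^{-b}$, we obtain

$$\Pi(u)\ge c_*SN^{-2}-CN^{-2-b}.\tag{5.3}$$

*Step 2: a comparison control.* Let $\omega=N-N^{1-b}$. Take an even $\chi\in C_c^\infty(-t_0,t_0)$ with $0\le\chi\le1$ and $\chi=1$ near zero. Define

$$\tilde u=\bar u+\chi(t)\big(U_*(\omega t)-\operatorname{sign}t\big)$$

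near $\Sigma$, and $\tilde u=\bar u$ elsewhere. Then $|\tilde u|\le1$. By (5.2) and Lemma 7,

$$\Pi(\tilde u)\le S\omega^{-2}(c_*+C\omega^{-b})\le c_*SN^{-2}+CN^{-2-b}.$$

The difference $\tilde u-\bar u$ is odd in $t$. When integrating it against $\zeta\in H_0^1(\Omega)$, we may therefore subtract from $\zeta\mathcal J$ its value at $t=0$. The Cauchy–Schwarz inequality along the normals gives

$$\Big|\int_\Omega\zeta(\tilde u-\bar u)\Big|\le C\|\zeta\|_{H^1}\int_{\mathbb R}|t|^{1/2}|U_*(\omega t)-\operatorname{sign}t|\,dt\le CN^{-3/2}\|\zeta\|_{H^1}.$$

Hence $\|y_{\tilde u}-\bar y\|_{L^2}^2\le CN^{-3}$, and by (2.5)

$$J(\tilde u)-J(\bar u)\le c_*SN^{-2}+CN^{-2-b}.\tag{5.4}$$

*Step 3: truncation of the Fourier series.* The function $\tilde u$ is constant near the connected boundary $\Gamma$. Extend it by this constant to the period cell. It is then the sum of a fixed smooth periodic function and of $\Phi(t(x))$, where $\Phi(t)=\chi(t)U_*(\omega t)$.

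If $|\tau|>\omega$, the value $\hat\Phi(\tau)$ does not change when we subtract from $\chi$ a Schwartz function with spectrum in $(\omega-|\tau|,|\tau|-\omega)$. As $\chi$ is smooth, this gives

$$|\hat\Phi(\tau)|\le C_l\big(1+(|\tau|-\omega)_+\big)^{-l}\quad\forall l\in\mathbb N.$$

Let $\chi_1$ be a smooth cutoff supported in $\{|t|<t_0\}$ and equal to one on the support of $\chi(t(x))$. Then

$$\Phi(t(x))=\frac1{2\pi}\int_{\mathbb R}\hat\Phi(\tau)\,\chi_1(x)e^{i\tau t(x)}\,d\tau.$$

Because $|\nabla t|=1$, we have $|(\Delta+\tau^2)^l(\chi_1e^{i\tau t})|\le C_l(1+|\tau|)^l$. Dividing by $(|k|^2-\tau^2)^l$, we see that the $k$-th Fourier coefficient of $\chi_1e^{i\tau t}$ is bounded by $C_l(1+(|k|-|\tau|)_+)^{-l}$.

For $|k|>N$ we have $|k|-\omega\ge|k|^{1-b}$. Splitting the integral at $|\tau|=(|k|+\omega)/2$ shows that the $k$-th coefficient of $\tilde u$ is $O(|k|^{1-l(1-b)})$ for every $l\ge2$. So the partial sum over $|k|\le N$ differs from $\tilde u$ by at most $CN^{-3}$ in the maximum norm. Dividing it by $1+CN^{-3}$ gives an element of $\mathcal T_{N,\rm ad}$ that still satisfies (5.4).

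By optimality, $\bar u_N$ satisfies (5.4) too. Subtracting (5.3) for $u=\bar u_N$ and using (2.5), we get $\|y_{\bar u_N}-\bar y\|_{L^2}^2\le CN^{-2-b}$. ∎

## 6 Lower bounds

We begin with a bound that holds for every admissible control, however it is computed.

**Lemma 8** *Let $\mu=0$, and let (2.2) hold with $\gamma=1$. Then*

$$\|y_u-\bar y\|_{L^2}\ge c\|u-\bar u\|_{L^1}^2\ge c'\|u-\bar u\|_{L^2}^4\quad\forall u\in U_{\rm ad}.$$

*Proof* Since $A^*\bar\varphi$ is bounded, the state equation gives

$$\Pi(u)=\int_\Omega\Big(A^*\bar\varphi\,(y_u-\bar y)+\bar\varphi\,\big(f(x,y_u)-f(x,\bar y)\big)\Big)\le C\|y_u-\bar y\|_{L^2}.$$

Now use (2.4) and $|u-\bar u|\le\beta-\alpha$. ∎

*Remark 2* In Theorem 2, let $\mu=0$ and $h=0$, and suppose that $\bar u$ is not constant. Bernstein's inequality near a jump gives $\|\bar u_N-\bar u\|_{L^1}\ge c/N$. By Lemma 8, the state error lies between two positive multiples of $N^{-2}$ for all large $N$.

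**Theorem 4** *Let $n\le3$, and let $U_N\subset L^2(\Omega)$ be any subspaces with $\dim U_N\le CN^n$. There is a problem (Q) that satisfies (2.2) with $\gamma=1$, whose switching set is a sphere on which $\nabla\bar\varphi\ne0$, and for which*

$$\limsup_{N\to\infty}\ N^2\inf_{u\in U_N\cap U_{\rm ad}}\|y_u-\bar y\|_{L^2}>0.$$

*Proof* We may assume that $B(0,3r)\subset\Omega$ and $\bar\Omega\subset(-\pi,\pi)^n$. Let $\phi\in H_0^1(\Omega)$ solve $-\Delta\phi=1$. For $|t|<r$, take

$$\bar\varphi_t=(|x-t|^2-r^2)\,\phi,\qquad\bar u_t=2\chi_t-1,$$

where $\chi_t$ is the indicator of $B(t,r)$. By Hopf's lemma, (2.2) holds with $\gamma=1$. We claim that for all large $N$,

$$\operatorname{meas}\{|t|<r:\operatorname{dist}_{L^2}(\bar u_t,U_N)^2\ge c/N\}\ge c.\tag{6.1}$$

Then some $t$ belongs to infinitely many of these sets, and Lemma 8 concludes the proof.

Extend functions by zero to the torus, and define $\chi_t$ for every $t$ in the torus. The coefficients $a_k$ of the indicator of $B(0,r)$ in the orthonormal Fourier basis $(e_k)$ satisfy $|a_k|^2\le C|k|^{-n-1}$; see [10]. It follows that

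$$c/M\le\sum_{|k|>M}|a_k|^2\le C/M\quad\forall M\ge1.\tag{6.2}$$

For the lower bound, take $|s|$ equal to a small multiple of $1/M$ in

$$c|s|\le\|\chi_{t+s}-\chi_t\|_{L^2}^2\le C|s|^2M+4\sum_{|k|>M}|a_k|^2.$$

Cover the torus by finitely many balls $B(t_i,r)$. Let $W$ be spanned by the translates of $U_N+\mathbb R1_\Omega$ by the vectors $t_i$, together with the $e_k$ for $|k|\le N$. Then $\dim W\le CN^n$, and $\operatorname{dist}(\chi_t,W)^2\le C/N$ for all $t$ by (6.2).

Let $P$ be the orthogonal projection onto $W$, so that $\sum_k\|Pe_k\|^2=\dim W$. The mean value of $\operatorname{dist}(\chi_t,W)^2$ over the torus equals

$$\sum_k|a_k|^2\big(1-\|Pe_k\|^2\big)\ge\frac cM-CN^nM^{-n-1}.$$

This is at least $c/N$ if $M$ is a large multiple of $N$. In view of the pointwise upper bound, $\operatorname{dist}(\chi_t,W)^2\ge c/N$ on a set of measure at least $c$. A fixed fraction of this set lies in one ball $B(t_i,r)$. Translating by $-t_i$ gives (6.1). ∎

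Finally, we show that the control spaces of [1] do not reach this limit. Let $n=1$. For $|t|\le1/2$, let (Q$_t$) be the problem (Q) with

$$\bar\varphi_t(x)=(1-x^2)(t-x),\qquad\bar u_t(x)=\operatorname{sign}(x-t),$$

and let $\bar y_t$ be its optimal state. This is the adjoint state used for $\gamma=1$ in [1, Section 7], and Theorem 2 applies to every (Q$_t$). We consider two kinds of discrete admissible sets.

(a) The functions $\sum_{i=1}^Nu_i\phi_i$ with $|u_i|\le1$, where the $\phi_i\ge0$ are nonzero and sum to one. This includes piecewise constant and continuous piecewise linear controls on arbitrary meshes, and splines of any degree with bounds on their B-spline coefficients.

(b) The discontinuous piecewise polynomials of a fixed degree on a quasi-uniform mesh with $N$ elements, with $|u|\le1$ at every point.

**Theorem 5** *Discretize (Q$_t$) with admissible sets of type (a) or (b) that do not depend on $t$, and with $0\le h\le C/N$. Let $e_N(t)$ be the $L^2$ error of the discrete optimal state. There is $c>0$ such that, for all large $N$,*

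$$\operatorname{meas}\{|t|\le1/2:e_N(t)\ge c/N\}\ge c.$$

*In particular, $\limsup_{N\to\infty}Ne_N(t)>0$ on a set of parameters $t$ of positive measure.*

*Proof* The discrete optimal state is the projection of $y_d$ onto a closed convex set, so $e_N$ is well defined and continuous. Put $w=1-x^2$. Testing the state equation with $w$ gives

$$\|\bar y_t-\bar y_s\|_{L^2}\ge c|t-s|.\tag{6.3}$$

For $A=-d^2/dx^2$, Galerkin approximations are nodal interpolants. Hence the discrete adjoint state is $\varphi=I_h(\bar\varphi_t+z)$, where $z(\pm1)=0$ and $\|z''\|_{L^2}=e_N(t)$. Therefore

$$\big|\varphi-I_h\big((t-x)w\big)\big|\le C_2\,e_N(t)\,I_hw.\tag{6.4}$$

*Type (a).* Let $t_i=\int I_h(xw)\phi_i\big/\int(I_hw)\phi_i$. Suppose that $e_N(t)\le\delta$ and that $|t-t_i|>C_2\delta$ for all $i$. By (6.4), $\int\varphi\phi_i$ has the sign of $t-t_i$, so the optimal coefficients are $u_i=\operatorname{sign}(t_i-t)$. The discrete state is then one of at most $N+1$ functions that do not depend on $t$. By (6.3), each of them is within $\delta$ of $\bar y_t$ only for $t$ in a set of diameter at most $C\delta$. Thus $\operatorname{meas}\{e_N\le\delta\}\le CN\delta$. It remains to take $\delta=c/N$ with $c$ small.

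*Type (b).* By compactness and scaling, there is $\theta>0$, depending only on the degree, with the following property. For every element $T$ with right endpoint $s$, and every polynomial $q$ of the given degree that is nonnegative on $T$,

$$\int_T(s-x)q\ge3\theta|T|\int_Tq.$$

Let $T\subset[-1/2,1/2]$ and $\theta|T|\le s-t\le2\theta|T|$. For $N$ large, such parameters $t$ fill a set of measure at least $\theta/2$.

Suppose that $e_N(t)\le\varepsilon/N$, with $\varepsilon$ small and $N$ large. Then $|\varphi-\bar\varphi_t|\le C(\varepsilon N^{-1}+N^{-2})$. Outside $T$, the function $\varphi$ has the sign of $t-x$. This follows from the last bound where $|x-t|\le1/4$, and from (6.4) elsewhere. So $\bar u_N=\bar u_t$ outside $T$.

On $T$, put $q=\bar u_N+1\ge0$. Optimality gives $\int_T\varphi q\le0$. On the other hand, $\bar\varphi_t=(1-t^2)(t-x)+O(N^{-2})$ on $T$, and therefore

$$\int_T\varphi q\ge\Big(\frac34\theta|T|-C(\varepsilon N^{-1}+N^{-2})\Big)\int_Tq.$$

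The factor in parentheses is positive, so $q=0$. Thus $\bar u_N=\bar u_s$. Now (6.3) and (2.7) give $e_N(t)\ge c\theta|T|-CN^{-2}$, a contradiction if $\varepsilon$ is small. ∎

*Remark 3* Polynomials with bounds on their Bernstein coefficients are of type (a). So the order two in Theorem 2 depends on the way the bounds are imposed, as well as on the space.

*Remark 4* Two questions remain open. Theorem 5 does not cover continuous elements of degree at least two with the bounds imposed at every point. For $n=2,3$, Theorems 3 and 4 place the best order for trigonometric controls between $3/2$ and $2$, and we have not determined it.

## References

1. Casas, E., Mateos, M.: State error estimates for the numerical approximation of sparse distributed control problems in the absence of Tikhonov regularization. Vietnam J. Math. **49** (2021)
2. Casas, E., Wachsmuth, D., Wachsmuth, G.: Second-order analysis and numerical approximation for bang-bang bilinear control problems. SIAM J. Control Optim. **56**(6), 4203–4227 (2018)
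3. Deckelnick, K., Hinze, M.: A note on the approximation of elliptic control problems with bang-bang controls. Comput. Optim. Appl. **51**(2), 931–939 (2012)
4. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)
5. Fuica, F., Jork, N.: Adaptive finite element method for an unregularized semilinear optimal control problem. arXiv:2505.04439 (2025)
6. Hafemeyer, D., Mannel, F., Neitzel, I., Vexler, B.: Finite element error estimates for one-dimensional elliptic optimal control by BV functions. Math. Control Relat. Fields **10** (2020). arXiv:1902.05893
7. Jork, N.: Finite element error analysis of affine optimal control problems. ESAIM Control Optim. Calc. Var. **30** (2024). arXiv:2304.04882
8. Nesterov, Yu.: Squared functional systems and optimization problems. In: High Performance Optimization, pp. 405–440. Kluwer, Dordrecht (2000)
9. Pinkus, A.: $n$-Widths in Approximation Theory. Springer, Berlin (1985)
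10. Stein, E.M.: Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton (1993)
11. Vaaler, J.D.: Some extremal functions in Fourier analysis. Bull. Amer. Math. Soc. **12**(2), 183–216 (1985)
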